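# Network Design with Arc Dependent Price Lists of Bounded Spread: An Approximation Scheme for a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undirected capacitated network design with splittable flows when every arc has its own price list, with any number of facility sizes, a set-up charge and a flow cost. The *spread* is the largest factor by which two arc cost functions differ once each is scaled to equal one at the total demand. For a fixed number of commodities and bounded spread, we show that some network within a factor $1+\varepsilon$ of optimal is a superposition of boundedly many one commodity networks, each built recursively from boundedly many smaller ones. This gives a polynomial time approximation scheme that violates no capacity. It covers every uniform price list. It also covers arbitrary arc dependent prices when the sizes have bounded ratio and there are no other costs. In that case we approximate the convex hull of integer solutions by a linear program of size polynomial in the input length and the total demand. The exponent of the running time must depend on $\varepsilon$ unless FPT = W[1], even for six commodities and one facility.

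Key words and phrases: network design, buy-at-bulk, approximation scheme, convex hull

## 1 Introduction

This paper concerns capacitated network design with few commodities and many kinds of facilities. We are given a connected undirected graph $G=(N,A)$ with $n$ nodes and $m$ arcs, and $K$ commodities. Commodity $k$ sends $d_k$ units from $O_k$ to $D_k$ and may be split over several paths.

Each arc $e$ has its own nonempty price list. Facility $q$ provides $C_{eq}$ units of capacity at price $p_{eq}$, and any number of copies may be bought. The arc also has a set-up charge $f_e$ and a unit flow cost $c_e$. Demands and sizes are positive integers, costs are nonnegative rationals, and all are given in binary. Thus $g_e(0)=0$, and carrying $x>0$ units on $e$ costs

$$g_e(x)=f_e+c_ex+\min\Big\{\sum_q p_{eq}y_{eq}:\ \sum_q C_{eq}y_{eq}\ge x,\ y\ge 0 \text{ integer}\Big\}.$$

This function is nondecreasing, subadditive and left continuous. The multi commodity price list problem is the following.

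**Problem MCPL**

$$\text{Min}\ \sum_{e\in A} g_e(x_e)$$

subject to:

$$\sum_j (x^k_{ji}-x^k_{ij})=\begin{cases}-d_k & i=O_k\\ d_k & i=D_k\\ 0&\text{otherwise}\end{cases}$$

$$x_e\ge\sum_k (x^k_{ij}+x^k_{ji})\ \text{ for } e=(i,j),\qquad x\ge 0.$$

Let $OPT$ be the optimal value and $\Delta=\sum_k d_k$. We contract arcs with $g_e(\Delta)=0$ and drop commodities with $O_k=D_k$. The *spread* is the least $\beta$ such that

$$\frac{g_e(x)}{g_e(\Delta)}\le\beta\,\frac{g_{e'}(x)}{g_{e'}(\Delta)}\qquad\text{for all arcs } e,e' \text{ and all } 0<x\le\Delta .$$

Several standard models have bounded spread.

(i) If every $g_e$ is a multiple of one function, then $\beta=1$. This is uniform buy-at-bulk with any number of cable types, and it includes the one facility problem without flow costs.

(ii) Suppose $f_e=c_e=0$ and all sizes lie between $C$ and $\rho C$. If $r_e=\min_q p_{eq}/C_{eq}$, then $r_e\max\{x,C\}\le g_e(x)\le(1+\rho)r_e\max\{x,C\}$. Hence $\beta\le(1+\rho)^2$, whatever the prices and demands. This includes the two facility problem of Magnanti, Mirchandani and Vachani (1995) for any fixed pair of sizes.

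(iii) If $f_e\ge\eta g_e(\Delta)$ on every arc, then $\beta\le1/\eta$, whatever the sizes.

Atamtürk and Günlük (2017) survey the polyhedral work on such models. Chopra, Gilboa and Sastry (1998) treat one commodity with either one facility and flow costs, or two facilities. Without any condition on the spread, they give exact algorithms for a bounded number of batches and a good heuristic for a large number. Buy-at-bulk algorithms, from Awerbuch and Azar (1997) onward, allow many commodities but have much larger ratios. Gholami and Hajiaghayi (2026) obtain $O(\log K)$ for arc dependent price lists. Nematollahi and Vaz (2026) give an approximation scheme for a facility location version on trees.

Our starting point is Sastry (1997). He shows that five shortest paths suffice for the uncapacitated two commodity problem, and derives an algorithm and a linear program. For one facility he routes full batches and residues separately. He observes that this fails for three commodities, and asks for heuristics and tractable cases. In fact it fails for two, contrary to Theorem 4 of that paper.

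**Example 1**

There is one facility, of size 2. Its price is 1 on arcs $(1,2),(2,3),(3,4)$ and 2 on arcs $(5,1),(5,3),(2,6),(4,6)$. One unit goes from 1 to 4, and three units go from 5 to 6. One batch on every arc costs 11, and carries one unit on each of the paths 1-2-3-4, 5-1-2-6, 5-3-2-6 and 5-3-4-6.

Routed separately, the full batch costs 5. The residual network needs at least two arcs of price 2. With exactly two it needs all three arcs of price 1, and with more it still needs one. The total is therefore at least 12.

□

We show that a different decomposition is nearly optimal for every fixed $K$ and $\beta$. Section 2 cuts a network into boundedly many one commodity networks, and Section 3 decomposes these recursively. Together they handle instances where the cost of an arc varies with its load by a bounded factor. Section 4 reduces bounded spread to that case. Section 5 gives our main result, a polynomial time approximation scheme for fixed $K$ and $\beta$. We know of no earlier scheme for arc dependent price lists of unbounded length, even when $K=1$. Section 6 treats the convex hull, and Section 7 gives a lower bound.

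Some of the tools are familiar. We use the shifting technique of Baker (1994), region growing as in Leighton and Rao (1999), and randomized rounding as in Raghavan and Thompson (1987). Searching for a scale at which a set looks straight is an idea from coarse differentiation (Eskin, Fisher and Whyte (2012)). Enumerating a bounded abstract structure is also standard; see Hamm, Jansen and Motiei (2026) for a recent use in cable design.

## 2 Reduction to One Commodity

Throughout, $0<\varepsilon\le1$. In this section and the next, the $g_e$ may be any nondecreasing, subadditive, left continuous functions with $g_e(0)=0$.

A *network* is a subgraph of $G$ with a capacity $x_e\in(0,\Delta]$ on each arc. Its cost is $\sum g_e(x_e)$. A capacity of $\Delta$ is called *full*. Since flow can be routed on simple paths, a full capacity is as good as an unlimited one. We therefore cut off all capacities at $\Delta$ and regard $g_e$ as constant beyond $\Delta$.

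A *link* is a triple $(u,v,x)$, where $u\ne v$ are nodes and $0<x\le\Delta$. We treat it as an undirected arc of capacity $x$, whether or not $u$ and $v$ are adjacent. Its *value* $\nu(u,v,x)$ is the least cost of a network that carries $x$ units from $u$ to $v$. A *skeleton* is a list of links, and its value is the sum of their values. An instance is *unit* if $g_e(\Delta)=1$ on every arc.

**Lemma 1** *In a unit instance, let $W$ be a connected network with $L$ arcs, and let $T$ be a nonempty set of its nodes, called terminals. Let $0<\delta\le1$, $b=\lceil256/\delta\rceil$ and $M=|T|\,b^{2b^2}$. There is a skeleton with at most $M$ links and value at most $\mathrm{cost}(W)+\delta L$ that connects all terminals. It carries every set of demands between terminals, of total at most $\Delta$, that $W$ carries.*

**Proof**

If $L\le M$, use the arcs of $W$ as links. Assume $L>M$. Distances in this proof count arcs of $W$, so the value of a full link is at most the distance between its ends.

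*Choice of scale.* Let $\lambda(s)$ be the largest total length of a family of shortest paths whose pairwise distances exceed $s$. This is a nonincreasing function with values in $[0,L]$. Put $s_j=b^{2j}\lfloor L/M\rfloor$ for $0\le j\le b^2$. For some $j<b^2$ we have $\lambda(s_j)-\lambda(s_{j+1})\le L/b^2$. Set

$$s=s_j,\qquad t=bs,\qquad \sigma=b^2s\le L/|T|.$$

Let $\mathcal P$ be a family attaining $\lambda(\sigma)$. It is nonempty, and $|\mathcal P|\le2L/\sigma$. This is clear if it has one member. Otherwise take, for each member, the first $\lceil\sigma/2\rceil$ arcs of a shortest route to another member. These arc sets are disjoint.

The *tube* of a path in $\mathcal P$ is the set of nodes within distance $2s$ of it. Different tubes are disjoint and nonadjacent. A node in no tube is *outer*. Let $U$ be a maximal set of outer nodes whose pairwise distances exceed $3s$. Every outer node is within $3s$ of $U$.

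From each node of $U$ start a shortest path of $s$ arcs. Adding these paths to $\mathcal P$ gives a family whose pairwise distances exceed $s$. Hence $s|U|\le L/b^2$, that is, $|U|\le L/\sigma$. Let $B_0$ consist of $T$, $U$ and the ends of the paths in $\mathcal P$. Then $|B_0|\le6L/\sigma$.

*Cells.* Consider a path $v_0,\dots,v_\ell$ of $\mathcal P$. The *position* of a node in its tube is its distance from $v_0$, cut off at $\ell$. Adjacent nodes of the tube differ in position by at most one. A node at position $i$ is within $4s$ of $v_i$.

Since $W$ has at most $2L$ nodes, some residue class modulo $t$ contains the positions of at most $2L/t$ nodes, counted over all tubes. Call these positions and nodes *marked*. For a marked position $i$, call $v_i$ a *hub*. A *cell* is the set of nodes of a tube lying strictly between consecutive marked positions $i$ and $i+t\le\ell$. It is *closed* if it contains no terminal and no neighbour of an outer node.

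The arcs of a cell are those with an end in it. An arc leaving a closed cell ends at position $i$ or $i+t$ of the same tube. In particular, closed cells have no arcs in common.

For each closed cell create a link between $v_i$ and $v_{i+t}$. Its capacity is the maximum flow that the arcs of the cell can carry from position $i$ to position $i+t$, cut off at $\Delta$. This is positive, since the path crosses the cell. To realize the link, use the arcs of the cell and full paths from the nodes at these two positions to their hubs. A marked node serves at most two cells. These links therefore have total value at most

$$\mathrm{cost}(W)+2\cdot4s\cdot2L/t=\mathrm{cost}(W)+16L/b.$$

*The remaining nodes.* Call a node *loose* if it is neither marked nor in a closed cell. Every loose node is within $2t$ of $B_0$:

- An outer node is within $3s$ of $U$.
- A loose tube node in no cell is within $t+4s$ of an end of its path.
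- A node in a cell that is not closed is within $t+8s$ of a terminal or of a neighbour of an outer node. It is thus within $t+11s+1$ of $B_0$.

Let $B$ consist of $B_0$ and all hubs within $3t$ of $B_0$. The hubs within $3t$ of one node lie on a single path of $\mathcal P$, so there are at most seven of them. Hence $|B|\le48L/\sigma$. Join two nodes of $B$ if their distance is at most $5t$, take a spanning forest of the resulting graph, and make its edges full links. Their total value is at most $5t|B|\le240L/b$.

The skeleton now has value at most $\mathrm{cost}(W)+\delta L$. Its number of links is at most $L/t+48L/\sigma\le L/(2s_0)\le M$.

*Routing.* Represent a marked node by its hub, and a loose node by a nearest node of $B_0$. Consider an arc that belongs to no closed cell. If both ends are marked, they have the same representative. Otherwise both representatives lie in $B$ and are within $5t$ of each other, so full links connect them. Likewise, each terminal equals its representative or is connected to it by full links.

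A path of $W$ between terminals therefore becomes a walk in the skeleton. A passage through a closed cell that returns to the same position is omitted. Any other passage uses the link of that cell. After reversing some of them, these passages form one flow from position $i$ to position $i+t$, so they do not exceed the maximum flow of the cell. Finally, removing cycles from the walks makes every load at most $\Delta$.

□

## 3 The One Commodity Problem

With arc dependent sizes, an optimal one commodity network need not be a path. For example, take two parallel arcs with sizes 2 and 3 and prices 2 and 3. Five units are cheapest to send on both. We therefore decompose the links further.

A *plan of order $\omega$* for a link $(u,v,x)$ is a finite object of one of two kinds:

- an arc $e=(u,v)$ with capacity $x$, called a *leaf*, which costs $g_e(x)$;
- a skeleton of at most $\omega$ links that carries $x$ units from $u$ to $v$, with a plan of order $\omega$ for each link.

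A plan of order $\omega$ for an instance is a skeleton of at most $\omega$ links that carries all demands, with a plan of order $\omega$ for each link. The cost of a plan is the total cost of its leaves. Adding up the capacities of the leaves gives a feasible network, which by subadditivity costs no more than the plan.

For $0<\eta\le1$, call an instance *$\eta$-flat* if $g_e(x)\ge\eta g_e(\Delta)$ for all arcs and all $x>0$.

Repeated use of Lemma 1 would lose a factor at each level of a recursion whose depth is not bounded. We avoid this by applying the lemma only where it increases the total distance spanned by the links. That increase pays for the loss.

**Theorem 1** *There is a computable $\omega=\omega(\eta,\varepsilon)$ such that, in every unit $\eta$-flat instance, every link has a plan of order $\omega$ costing at most $1+\varepsilon$ times its value.*

**Proof**

Let $a(u,v)$ be the least number of arcs on a path from $u$ to $v$, and call it the *span* of a link $(u,v,x)$. Then $\eta a(u,v)\le\nu(u,v,x)\le a(u,v)$. Define

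$$\psi(u,v,x)=(1+\varepsilon)\nu(u,v,x)-\varepsilon\eta\,a(u,v)\ \ge\ \nu(u,v,x)\ \ge\ \eta .$$

We construct a plan of cost at most $\psi$ by induction on $\lfloor\psi/\eta\rfloor$, over all unit $\eta$-flat instances at once. For the inductive step it suffices to find a skeleton of between 2 and $\omega$ links that carries $x$ from $u$ to $v$, and whose $\psi$ values sum to at most $\psi(u,v,x)$. Each of these values is then smaller than $\psi(u,v,x)$ by at least $\eta$.

Take an optimal network, of cost $\nu=\nu(u,v,x)$. It is connected. Deleting the rest of $G$ preserves $\nu$ and cannot decrease $a(u,v)$, so we may assume that $G$ is this network. Put

$$D=a(u,v),\qquad\gamma=\varepsilon\eta/40,\qquad\theta=\gamma\eta/320 .$$

If $D\le1/\gamma$, the network has at most $1/(\gamma\eta)$ arcs, and these form a plan of cost $\nu$. Assume $D>1/\gamma$.

*Choice of a window.* Give $v$ level $D$, and give every other node $i$ level $\min\{a(u,i),D-1\}$. Adjacent nodes differ in level by at most one. Let $X_r$ be the set of nodes at level $r$, and let $z_0,\dots,z_D$ be a shortest path from $u$ to $v$. Define

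$$\kappa(r)=\sum_{i\in X_r}a(z_r,i).$$

If $\kappa(r)=0$ for some $0<r<D$, then $z_r$ is a cut node, and the links $(u,z_r,x)$ and $(z_r,v,x)$ suffice. So assume $\kappa(r)\ge1$ for all these $r$.

Call an interval $[r_1,r_2]$ with $r_1<r_2$ *cheap* if $\kappa(r_1)$ and $\kappa(r_2)$ are both at most $\gamma(r_2-r_1)$. The interval $[0,D]$ is cheap. Choose a shortest cheap interval and let $R=r_2-r_1$. Our assumptions give $R\ge1/\gamma\ge40$.

Let $W_0$ be the network induced by levels $r_1,\dots,r_2$. The *star* at level $r$ consists of full shortest paths from $z_r$ to all nodes of $X_r$. It costs at most $\kappa(r)$. Let $W$ be $W_0$ together with the stars at $r_1$ and $r_2$. This network is connected.

Every flow path has an initial part up to its first node at level $r_1$, and a final part from its last node at level $r_2$. Neither uses an arc of $W_0$. It also has a part within $W_0$ from $X_{r_1}$ to $X_{r_2}$. Extending these parts through the stars shows that $W$ carries $x$ from $z_{r_1}$ to $z_{r_2}$, and that

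$$\nu(u,z_{r_1},x)+\mathrm{cost}(W)+\nu(z_{r_2},v,x)\le\nu+4\gamma R. \tag{1}$$

Here and below, a link with equal ends is omitted.

Replacing $W_0$ by the two stars and a full path from $z_{r_1}$ to $z_{r_2}$ also gives a feasible network. By optimality, $\mathrm{cost}(W_0)\le R+2\gamma R\le2R$. Thus $W_0$ has at most $2R/\eta$ arcs, and $W$ has at most $3R/\eta$.

*Many levels are wide.* Assign to each node strictly between levels $r_1$ and $r_2$ its parent arc in a shortest path tree rooted at $u$. This arc lies in $W_0$, so there are at most $2R/\eta$ such nodes. Hence at most $R/8$ of these interior levels have more than $16/\eta$ nodes.

Let $h=\lfloor\theta R\rfloor$. Call an interior level $r$ *wide* if it has a node $z'_r$ with $a(z_r,z'_r)>5h$. An interior level that is not wide and has at most $16/\eta$ nodes satisfies $\kappa(r)\le80h/\eta\le\gamma R/4$. Two such levels at least $R/4$ apart would give a shorter cheap interval. So there are at most $R/4+1$ of them.

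The number of wide levels in $[r_1+h,r_2-h]$ is therefore at least

$$(R-1)-R/8-(R/4+1)-2h\ge R/2 .$$

Some residue class modulo $2h+1$ contains a set $I$ of at least $R/(4h+2)$ of them. The *slabs* of levels $[r-h,r+h]$, for $r\in I$, are disjoint, so $|I|\le2/\theta$. Put

$$T=\{z_{r_1},z_{r_2}\}\cup\{z_r,z'_r:r\in I\}.$$

*Connecting $T$ requires extra length.* Let $Z$ be a connected subgraph of $G$ containing $T$. It has a node at every level from $r_1$ to $r_2$. We claim that it has at least $3h+2$ nodes in the slab of each $r\in I$.

Indeed, $Z$ contains a path within the slab from level $r-h$ to level $r+h$, and this path has at least $2h+1$ nodes. If it has fewer than $3h+2$, its length is at most $3h$. It is then at distance more than $h$ from one of $z_r,z'_r$. Follow a path of $Z$ from that node towards it. The first $h+1$ nodes lie in the slab and have not yet been counted. This proves the claim.

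Consequently $Z$ has at least $R+1+(h+1)|I|\ge5R/4+1$ nodes, and at least $5R/4$ arcs.

*The skeleton.* Apply Lemma 1 to $W$ and $T$ with $\delta=\gamma\eta/3$. The resulting skeleton has value at most $\mathrm{cost}(W)+\gamma R$. Since it connects $T$, its spans sum to at least $5R/4$.

Add the links $(u,z_{r_1},x)$ and $(z_{r_2},v,x)$. The skeleton now carries $x$ from $u$ to $v$. By (1) its value is at most $\nu+5\gamma R$. Its spans sum to at least $D+R/4$, so it has at least two links. Its $\psi$ values sum to at most

$$\psi(u,v,x)+5(1+\varepsilon)\gamma R-\varepsilon\eta R/4\le\psi(u,v,x).$$

Since $|T|\le2+4/\theta$, its number of links is bounded in terms of $\eta$ and $\varepsilon$.

□

**Corollary 1** *Consider an $\eta$-flat instance with $K$ commodities and positive rational values $g_e(\Delta)$. If it has a feasible network of cost $V$, it has a plan of cost at most $(1+\varepsilon)^2V$ whose order is a computable function of $K$, $\eta$ and $\varepsilon$.*

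**Proof**

Scale costs so that each $w_e=g_e(\Delta)$ is an integer. Subdivide $e$ into $w_e$ pieces, each with cost function $g_e/w_e$. The instance is now unit, and the given network has at most $V/\eta$ arcs. Apply Lemma 1 with $\delta=\varepsilon\eta$ to each component containing origins or destinations, using these as terminals. Then apply Theorem 1 to every link.

To return to $G$, keep for each arc the piece on which the plan spends least, and contract the other pieces. Delete links whose ends coincide, together with their plans. Identifying nodes preserves the feasibility of every skeleton. The leaves on a kept piece now cost $w_e$ times as much, which is no more than the plan spent on the whole arc.

□

## 4 Extension to Bounded Spread

We return to MCPL with spread at most $\beta$. Let $w_e=g_e(\Delta)$ and $g(x)=\max_e g_e(x)/w_e$. Then $g$ is nondecreasing and subadditive, and

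$$w_eg(x)/\beta\le g_e(x)\le w_eg(x). \tag{2}$$

Distances in this section use the lengths $w_e$. Let $\ell_k$ be the distance from $O_k$ to $D_k$. For a set $Q$ of commodities, let $\Delta_Q$ be its total demand and $OPT(Q)$ its optimal cost. We have

$$\ell_k\,g(d_k)\le\beta\,OPT(Q)\qquad\text{for }k\in Q. \tag{3}$$

To see this, let $0<r<\ell_k$. The arcs leaving the set of nodes within distance $r$ of $O_k$ carry at least $d_k$ units, so their values $g(x_e)$ sum to at least $g(d_k)$. Integrate over $r$ and use (2).

We first separate commodities that travel very different distances.

**Lemma 2** *Let $H=16K^2\beta/\varepsilon$ and $\Gamma=KH\exp(H)$. The commodities can be partitioned into groups $Q$ such that $\sum_Q OPT(Q)\le(1+\varepsilon)OPT$, and the distances $\ell_k$ within each group differ by a factor of at most $\Gamma^K$.*

**Proof**

Sort the commodities by $\ell_k$, and start a new group whenever consecutive distances have ratio at least $\Gamma$. Suppose $\ell_k\le\ell$ on $Q_1$ and $\ell_k\ge\Gamma\ell$ on $Q_2$, and let $V=OPT(Q_1\cup Q_2)$. We show that

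$$OPT(Q_1)+OPT(Q_2)\le\Big(1+\frac{\varepsilon}{2K}\Big)V.$$

Applying this fewer than $K$ times proves the lemma.

Regard each arc as a segment of length $w_e$, with its cost distributed evenly. Subdividing arcs then changes no optimal value. Take an optimal solution for $Q_1\cup Q_2$, decomposed into simple paths.

The *gates* at radius $r$ are the points at distance exactly $r$ from the set of origins of $Q_1$. For all but finitely many $r$, every gate is interior to an arc and has the nearer points on exactly one side. Let $\chi(r)$ be the sum of $g(x_e)$ over the gates. By (2),

$$\int_0^\infty\chi(r)\,dr=\sum_e w_eg(x_e)\le\beta V .$$

Hence some such $r$ between $\ell$ and $\ell\exp(H)$ satisfies $r\chi(r)\le\beta V/H$.

The *inside* is the union of the balls of radius $r$ about the origins of $Q_1$. Each of its components has diameter at most $2Kr$. Choose a centre in each. Join every gate to its centre by a shortest path with the capacity of that gate. These paths cost at most $2Kr\chi(r)$.

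For $Q_1$, keep the inside part of the solution and add these paths. Both ends of a commodity lie in one component. A flow path that leaves the inside can therefore go from its first gate to its last gate through the centre.

For $Q_2$, keep the outside part and add a second copy of these paths. Also join each origin or destination of a commodity $k\in Q_2$ that lies inside to its centre, with capacity $d_k$. Every inside stretch of a flow path can now go through a centre.

By (3), the combined cost exceeds $V$ by at most

$$4Kr\chi(r)+4Kr\sum_{k\in Q_2}g(d_k)\le\frac{4K\beta V}{H}+\frac{4K^2\exp(H)\beta V}{\Gamma}=\frac{\varepsilon V}{2K}.$$

□

Next we eliminate arcs that are used at a tiny fraction of their full cost.

**Lemma 3** *There is a computable $\eta=\eta(K,\beta,\varepsilon)\in(0,1]$ such that every group $Q$ of Lemma 2 has a feasible network of cost at most $(1+\varepsilon)OPT(Q)$ whose arcs all satisfy $g_e(x_e)\ge\eta g_e(\Delta_Q)$.*

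**Proof**

Take an optimal solution $x$ for $Q$, of cost $V$. Put $\Lambda=\beta K^2\Gamma^K$. By (3) and subadditivity,

$$g(\Delta_Q)\sum_{k\in Q}\ell_k\le\Lambda V. \tag{4}$$

Let $J=\lceil2K/\varepsilon\rceil$ and $\xi=\varepsilon/(8+2K\beta+2\Lambda)$. Fix a positive rational $\eta\le\xi^{2J}/(2\beta)$.

For $\tau=\xi^{2j-1}g(\Delta_Q)$, $j=1,\dots,J$, the ranges $(\xi\tau,\tau/\xi]$ are disjoint. Choose $\tau$ so that the arcs with $g(x_e)$ in its range cost at most $V/J$ in total.

If $g(z)>\tau$ for all $z>0$, then (2) shows that $x$ already has the required property. Otherwise let $\sigma$ be the first of $\Delta_Q/2,\Delta_Q/4,\dots$ with $g(\sigma)\le\tau$. By subadditivity, $g(\sigma)>\tau/2$.

Scale the flow of commodity $k$ down to the value $\sigma\lfloor d_k/\sigma\rfloor$. Provide for the remainder by adding capacity $\sigma$ along a shortest path. By (4), these paths cost at most $\xi\Lambda V$.

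By integrality of flow polyhedra, each scaled flow is the expectation of a random flow of the same value, obtained by rounding every arc flow up or down to a multiple of $\sigma$. Let $X_e$ be the total rounded load. It is a multiple of $\sigma$, with $E[X_e]\le x_e$ and $X_e\le x_e+K\sigma$. For $x_e>0$, subadditivity gives

$$E[g_e(X_e)]\le\frac{x_e}{\sigma}g_e(\sigma)\le\frac{x_e}{\sigma}\Big\lceil\frac{\sigma}{x_e}\Big\rceil g_e(x_e)\le\Big(1+\frac{x_e}{\sigma}\Big)g_e(x_e), \tag{5}$$

$$g_e(X_e)\le g_e(x_e)+Kg_e(\sigma). \tag{6}$$

There are three cases.

(i) Suppose $g(x_e)\le\xi\tau$. Then $x_e<\sigma$ and $\tau/2<g(\sigma)\le(2\sigma/x_e)\xi\tau$. By (5), the expected cost grows by a fraction of at most $4\xi$.

(ii) Suppose $g(x_e)>\tau/\xi$. Then (2) gives $g_e(\sigma)\le\xi\beta g_e(x_e)$. By (6), the cost grows by a fraction of at most $K\beta\xi$.

(iii) On any other arc, use (5) if $x_e\le\sigma$ and (6) otherwise. The expected increase is at most $Kg_e(x_e)$, and these increases sum to at most $KV/J$.

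The total expected increase is at most $(4+K\beta+\Lambda)\xi V+KV/J\le\varepsilon V$. Choose an outcome no worse than the expectation. Every arc it uses has capacity at least $\sigma$, and so costs at least $w_e\tau/(2\beta)\ge\eta g_e(\Delta_Q)$. This remains true when capacities are cut off at $\Delta_Q$.

□

For a group $Q$, define the *flattened* costs

$$\bar g_e(x)=\max\{g_e(x),\ \eta g_e(\Delta_Q)\},\qquad 0<x\le\Delta_Q .$$

They are nondecreasing, subadditive and left continuous, and they define an $\eta$-flat instance with total demand $\Delta_Q$. The network of Lemma 3 has the same cost under $\bar g$ as under the original costs.

**Theorem 2** *There is a computable $\omega=\omega(K,\beta,\varepsilon)$ such that every instance of MCPL with $K$ commodities and spread at most $\beta$ has a plan of order $\omega$ and cost at most $(1+\varepsilon)OPT$.*

**Proof**

By Lemma 3 and Corollary 1, each group $Q$ has a plan of bounded order with flattened cost at most $(1+\varepsilon)^3OPT(Q)$. Its true cost is no larger. Concatenate the top skeletons of these at most $K$ plans. By Lemma 2 the result costs at most $(1+\varepsilon)^4OPT$. Now replace $\varepsilon$ by $\varepsilon/15$.

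□

When $\beta=1$, the argument for (3) shows that a shortest path is optimal for every link. We obtain the following counterpart of Sastry's five paths.

**Corollary 2** *If all $g_e$ are multiples of one function, some network of cost at most $(1+\varepsilon)OPT$ is a superposition of at most $\omega(K,1,\varepsilon)$ shortest paths, each of constant capacity. The bound is independent of the graph, the demands and the price list.*

## 5 The Approximation Algorithm

We search for plans by dynamic programming. Capacities must be kept exactly, so we round costs and record the largest capacity that each budget can buy. Fix a set $Q$ of commodities, and take $\varepsilon$ rational.

We need a procedure $buy(e,z)$ for a single arc. Given a budget $z$, it returns a capacity of at most $\Delta_Q$, with facilities that provide it, at a total cost of at most $(1+\varepsilon)^3z$. The capacity must be at least every $x\le\Delta_Q$ with $g_e(x)\le z$.

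The problem of choosing items of least total price and at least a given total size has a fully polynomial approximation scheme (Gens and Levner (1979)). It applies to unlimited copies once these are bundled in powers of two. Given $z_1\ge0$, bisection finds an integer $j\le\Delta_Q$ such that the scheme buys capacity $j$ for at most $(1+\varepsilon)z_1$, and either $j=\Delta_Q$ or it fails to do so for $j+1$. In the latter case, no facilities of price at most $z_1$ provide more than $j$.

The procedure tries all nonnegative multiples $z_1,z_2$ of $\varepsilon z$ with $f_e+z_1+z_2\le(1+2\varepsilon)z$. It returns the largest value of $\min\{j,z_2/c_e\}$, reading $z_2/0$ as infinity, or zero if there is no such pair. This meets the requirements in polynomial time.

Let $\eta$ be as in Lemma 3, and let $\omega$ be the order given by Corollary 1. In the following algorithm, $V$ is an estimate of $OPT(Q)$. A *table link of budget $i$* is a link $(u,v,cap(u,v,i))$ of positive capacity.

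**Algorithm link-table$(Q,V)$**

**begin**

1. For each arc $e$, find a purchase of capacity $\Delta_Q$ costing at most $2g_e(\Delta_Q)$. **If** it costs at most $\varepsilon V/m$ **then** buy it and contract $e$.
2. Set $\mu\leftarrow\eta\varepsilon^2V/(2m)$ and $B\leftarrow\lceil16V/\mu\rceil$.
3. **For** $i=1,\dots,B$ and all nodes $u\ne v$ **do** set $cap(u,v,i)$ to the largest of:
   - zero;
   - $buy(e,i\mu)$, for an arc $e=(u,v)$;
   - the maximum flow from $u$ to $v$, cut off at $\Delta_Q$, in a skeleton of 2 to $\omega$ table links with total budget at most $i$.
4. Among the skeletons of at most $\omega$ table links that carry the demands of $Q$, choose one of least total budget. **If** there is none **then** report failure.
5. Trace its links back through the table and buy all the resulting leaves.

**end**

The value $OPT(Q)$ lies between $\min_e g_e(\Delta)/(m\Delta)$ and $\sum_e g_e(\Delta)$, since some arc carries at least $1/m$ units. We can thus list polynomially many powers of two, one of which satisfies $OPT(Q)\le V\le2OPT(Q)$.

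Run the algorithm for every nonempty $Q$ and every listed $V$, and keep the cheapest network for each $Q$. Then choose the partition of the commodities with the least total cost, and superpose its networks.

**Theorem 3** *For fixed $K$, $\beta$ and $\varepsilon$, a feasible solution of cost at most $(1+\varepsilon)OPT$ can be found in deterministic polynomial time for every instance of MCPL with $K$ commodities and spread at most $\beta$.*

**Proof**

We have $B=O(m)$, so the table has $O(n^2m)$ entries. For each entry, and in Step 4, we examine $O((n^2B)^\omega)$ skeletons. Each requires a maximum flow or a linear program of bounded size. By the minimum cut theorem, every entry is $\Delta_Q$ or a sum of values returned by $buy$. Its encoding length is therefore polynomial. The plan recovered in Step 5 has at most $\omega B$ leaves. It is feasible by construction, because the contracted arcs are full.

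Now let $Q$ be a group from Lemma 2, and suppose $OPT(Q)\le V\le2OPT(Q)$. Step 1 spends at most $2\varepsilon\,OPT(Q)$. The network of Lemma 3 remains feasible after contraction. By Corollary 1, the contracted graph has a plan of order $\omega$ with flattened cost at most $(1+\varepsilon)^3OPT(Q)$.

Every remaining arc has $g_e(\Delta_Q)>\varepsilon V/(2m)$. Each leaf therefore has flattened cost at least $\mu/\varepsilon$. Give a leaf of capacity $x$ on arc $e$ the budget $\lceil\bar g_e(x)/\mu\rceil$. These budgets sum to at most $(1+\varepsilon)^4OPT(Q)/\mu\le B$.

By induction over the plan, a link $(u,v,x)$ whose leaves have total budget $i$ satisfies $cap(u,v,i)\ge x$. Step 4 thus finds a skeleton whose budget is no greater than that of the plan. By the guarantee for $buy$, the network returned costs at most

$$\big((1+\varepsilon)^7+2\varepsilon\big)OPT(Q).$$

Summing over the groups and using Lemma 2 gives a ratio of $1+O(\varepsilon)$, with an absolute constant. Rescaling $\varepsilon$ completes the proof.

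□

## 6 The Convex Hull

Suppose that $f_e=c_e=0$ and that the largest size is at most $\rho$ times the smallest. Let $P$ be the convex hull of the nonnegative integer vectors $y=(y_{eq})$ whose capacities carry all demands. We give one linear program that approximates $P$ for all prices simultaneously. It follows the method of Martin, Rardin and Campbell (1990) for turning a recursion into a formulation.

Take $\omega\ge2$ from Theorem 2 with $\beta=(1+\rho)^2$. Consider only links with integer capacities. There are three kinds of *rules*:

- A *top rule* uses a skeleton of at most $\omega$ links that carries all demands.
- An *inner rule* makes a link $(u,v,x)$, and uses a skeleton of at most $\omega$ links that carries $x$ from $u$ to $v$.
- A *purchase rule* for facility $q$ on $e=(u,v)$ makes a link $(u,v,x)$ with $x\le C_{eq}$, and uses no link.

Let $n_{rl}$ be the number of times that rule $r$ uses link $l$.

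**Reformulation R**

$$\begin{aligned}
\sum_{r\text{ top}}z_r&=1\\
\sum_{r\text{ makes }l}z_r&=\sum_r n_{rl}z_r&&\text{for each link } l\\
y_{eq}&\ge\sum_{r\text{ purchases }(e,q)}z_r&&\text{for each } e,q\\
z&\ge0.
\end{aligned}$$

Let $P(R)$ be the projection of its feasible set onto $y$.

**Theorem 4** *Fix $K$, $\rho$ and $\varepsilon$. Under the assumptions of this section, R has size polynomial in the input length and $\Delta$, and $(1+\varepsilon)P\subseteq P(R)\subseteq P$.*

**Proof**

There are at most $n^2\Delta$ links, which gives the size bound. Both $P$ and $P(R)$ are polyhedra in the nonnegative orthant that are closed under increasing a coordinate. By separation and continuity, it suffices to prove, for all positive rational prices $p$, that

$$OPT\le\min\{p\cdot y:y\in P(R)\}\le(1+\varepsilon)OPT .$$

For a top rule, $OPT$ is at most the value of its skeleton. For an inner rule, the value of the link made is at most that of the skeleton used. For a purchase rule, the value of the link made is at most $p_{eq}$. Multiply these inequalities by $z_r$ and add them. The link values cancel, leaving $OPT\le p\cdot y$.

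For the other inequality, take the plan of Theorem 2 and round all capacities up to integers. The leaf costs do not change, since sizes are integers. The skeletons remain feasible, since a maximum flow with integer capacities has integer value.

Split each leaf into single facilities, using inner rules with two parallel links. Let $z_r$ count the occurrences of rule $r$, and let $y$ count the facilities. This is a solution of R with cost at most $(1+\varepsilon)OPT$.

□

## 7 A Lower Bound

The exponent in Theorem 3 depends on $\varepsilon$. We show that this is needed even in the one facility model. We use the W[1]-hardness of deciding whether a graph has a clique of size $k$, with parameter $k$ (Downey and Fellows (1995)).

**Theorem 5** *Unless FPT = W[1], no algorithm finds a solution of cost at most $(1+\varepsilon)OPT$ in time $F(\varepsilon)$ times a fixed polynomial in the input length, for any computable $F$. This holds for six commodities, one facility of size 2, and no set-up or flow costs.*

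**Proof**

Take a clique instance with $k\ge2$ and at least one edge. Introduce *left* variables $1,\dots,k$, whose values are vertices. For each $i<j$ introduce a *right* variable, whose values are ordered pairs of adjacent vertices. Two constraints require its entries to equal the values of $i$ and $j$. All $J=k(k-1)$ constraints can be satisfied exactly when a $k$-clique exists.

The *left track* is a series of blocks, one for each left variable. If a variable occurs in $h$ constraints, its block has one path of $2h$ arcs for each value, and these paths share only their ends. The $h$ odd numbered nodes of a path are *ports*. Each is labelled with that value and a different one of the $h$ constraints. The other nodes, including the ends of blocks, are *feeders*.

The track begins at a feeder $u$ and ends with one extra arc to an unlabelled port $v$. Build the *right track* in the same way, from $u'$ to $v'$. Track arcs have price 1.

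Join a new node $s$ to all left feeders, and a new node $t$ to all right feeders. Add *cross arcs* between $v$ and $v'$, and between left and right ports of the same constraint whose values satisfy it. All these arcs have price $L=4J+3$.

The demand from $s$ to $t$ is $2J+1$. Each of the pairs $(u,v)$, $(u',v')$, $(s,u)$, $(v,v')$ and $(u',t)$ has demand 1. We claim that a clique exists if and only if

$$OPT\le V^*=3L(J+1)+4J+2 .$$

Suppose the constraints are satisfied. The values select a path of $2J+1$ arcs in each track. Buy one batch on these paths, on the arcs joining their feeders to $s$ or $t$, and on the $J+1$ cross arcs between their ports. This costs $V^*$.

Each selected track arc carries one unit of its track's own commodity and one unit of the $s$–$t$ commodity. The latter moves from feeder to port on the left, and from port to feeder on the right. It fills the other purchased arcs, except for one unit on each of $(s,u)$, $(v,v')$ and $(u',t)$. These units carry the remaining three commodities.

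Conversely, suppose a solution costs at most $V^*$. The arcs at $s$, the cross arcs and the arcs at $t$ form three disjoint cuts. Each separates $2J+2$ units of demand. Since $L>4J+2$, each has exactly $J+1$ batches. So every flow path crosses a cut once if the cut separates its ends, and not at all otherwise.

The commodities $(u,v)$ and $(u',v')$ therefore stay in their tracks. The remaining budget buys exactly one path in each track, with one batch per arc. These paths select values for all variables and leave one spare unit on each arc.

An $s$–$t$ flow path reaches its cross arc by a track arc and leaves it by a track arc. A selected labelled port can thus pass at most two units of this commodity, and $v$ can pass at most one. The demand is $2J+1$, so every selected left port sends flow to a selected right port. Hence every constraint is satisfied.

All costs are integers and $V^*=O(k^4)$. Taking $\varepsilon=1/(2V^*)$ would therefore give a fixed parameter algorithm for the clique problem.

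□

## 8 Conclusions

Separating full and residual flows is not exact even for two commodities. However, for a fixed number of commodities and bounded spread, a nearly optimal network can be assembled recursively from boundedly many one commodity networks at each step. This gives an approximation scheme for arc dependent price lists of any length. When sizes have bounded ratio and there are no other costs, it also gives an approximate description of the convex hull of pseudopolynomial size.

The order $\omega$ in our proofs is very large, so the algorithm is not practical. Theorem 5 shows that the exponent must grow with $1/\varepsilon$ unless FPT = W[1], but it leaves the rate of growth undetermined. We make no claim for unbounded spread or for directed graphs. It would be useful to know whether, for several commodities, a bound on the number of distinct sizes can replace the bound on the spread.
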